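\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\Xr}{\mathcal{X}_r}

\title{Verifying the Axioms of Potential Correlation via the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Gao, Kannan, Oh and Viswanath proposed six axioms for a measure of potential correlation and showed that the square root of the hypercontractivity coefficient obeys them. Their proof imports its hardest step from the solution of the Gaussian information bottleneck. We prove the whole theorem in about a page from basic properties of mutual information. There are two main steps. (i) For Gaussian pairs, one exchange of two summands shows that the largest excess of the coefficient over $\rho^2$ is at most half of itself. (ii) When $Y$ is a function of $X$ on a rare event, there are summaries of $X$ with arbitrarily large entropy that $Y$ determines up to one bit.
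\end{abstract}

\section{Introduction}

Two variables may look unrelated in most observations and yet be tightly linked when one of them enters a rare range. Kim, Gao, Kannan, Oh and Viswanath \cite{KGKOV} call this a \emph{potential correlation}. They measure it by the hypercontractivity coefficient \cite{AG,AGKN},
\begin{equation}\label{eq:def}
 s(X;Y)=\sup_{\substack{U-X-Y\\ 0<I(U;X)<\infty}}\frac{I(U;Y)}{I(U;X)},
\end{equation}
where $U-X-Y$ denotes a Markov chain. The restriction on $I(U;X)$ discards only ratios that are undefined or zero. Their main theorem \cite[Theorem 1]{KGKOV} says that $\sqrt{s}$ obeys six axioms adapted from those of R\'enyi \cite{Renyi}.

The difficult part of that theorem is the inequality
\begin{equation}\label{eq:sdpi}
 I(U;Y)\le \rho^2\, I(U;X)
\end{equation}
for a Gaussian pair with correlation $\rho$ and an arbitrary chain $U-X-Y$. In \cite{KGKOV} it is quoted from the solution of the Gaussian information bottleneck \cite{CGTW}, which rests on the entropy power inequality; see \cite{Courtade} for the connection. Other routes use an extremal inequality of Nair \cite{Nair}, or de Bruijn's identity together with the logarithmic Sobolev inequality \cite{Gross,KO}.

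The closest earlier work, and the most elementary route we know, is that of Kamath and Nair \cite{KN}. They prove $s(S_n;S_m)=m/n$ for partial sums of i.i.d.\ variables by showing that $I(U;S_m)$ is convex in $m$, in the manner of Han's inequality \cite{Han}. To get \eqref{eq:sdpi} this way, one splits $X$ into $n$ equal pieces, orders and sums $n$ increments of information, and then passes from rational to real $\rho^2$. We keep a single convexity step of their argument and allow the pieces to be unequal. The $n$-fold splitting, the summation and the rational approximation then become unnecessary.

The \textbf{contributions} of this note are as follows.
\begin{itemize}
\item We derive \eqref{eq:sdpi} from ordinary data processing and one three-term inequality, Lemma~\ref{lem:swap}. The derivation uses no densities, derivatives, optimizers or approximation of $\rho$.
\item We verify the axiom on potential correlation using two bounds on the entropy of a finite-valued variable.
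\item We complete two steps of \cite{KGKOV}. The lower bound $I(X;Y)/H(X)$ used there for Axiom 3 requires $H(X)<\infty$, and the proof of Axiom 6 there evaluates a ratio $\infty/\infty$ as $1$. Every ratio in our proof has a finite numerator and denominator.
\end{itemize}
Section~\ref{sec:axioms} gives the statements and Section~\ref{sec:proofs} the proofs.

\section{The axiomatic description of potential correlation}\label{sec:axioms}

\subsection{The six axioms}

For real random variables, the requirements of \cite{KGKOV} on a measure $\rho^*$ are these.
\begin{enumerate}
\item The value $\rho^*(X,Y)$ exists whenever neither variable is constant.
\item It lies in $[0,1]$.
\item It vanishes exactly when $X$ and $Y$ are independent.
\item It does not change when Borel bijections of $\mathbb R$ are applied to $X$ and to $Y$.
\item It equals $|\rho|$ for a Gaussian pair with correlation $\rho$.
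\item It equals $1$ if $X$ and $Y$ are continuous random variables and $Y=f(X)$ on an event $\{X\in\Xr\}$, with $f$ continuous and non-constant.
\end{enumerate}
In Axiom 6 the event has positive probability, as in the proof in \cite{KGKOV}. Otherwise the axiom would contradict Axiom 3. We take ``continuous random variable'' in its widest usual sense, a variable without atoms.

\subsection{The coefficient obeys all six axioms}

\begin{Theorem}[{\cite[Theorem 1]{KGKOV}}]\label{thm:main}
Axioms 1--6 hold for $\rho^*(X,Y)=\sqrt{s(X;Y)}$. In Axiom 6 it suffices that $f$ is Borel and that the law of $Y$ given $X\in\Xr$ has no atoms.
\end{Theorem}

The proof is in Section~\ref{sec:main}. Its treatment of Axioms 2 and 4, its Gaussian test for the lower bound in Axiom 5, and the idea of making $U$ constant outside $\Xr$ all follow \cite{KGKOV}. The exchange in Lemma~\ref{lem:swap} is the one in \cite{KN}. The halving step after it is the classical maximum principle for bounded midpoint-convex functions.

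Continuity of $X$ and of $f$ plays no role in Theorem~\ref{thm:main}. The hypothesis on $Y$, however, cannot be omitted.

\begin{Example}\label{ex}
Let $B,C$ be fair bits and let $D$ be uniform on $(0,1)$, all independent. Put $X=B+C+D$ and $Y=B$. Then $X$ has a density, and on $\Xr=(0,1)\cup(2,3)$ we have $Y=\min\{1,\max\{0,X-1\}\}$. Nevertheless $s(X;Y)\le 1/2$, as shown in Section~\ref{sec:ex}.
\end{Example}

\subsection{Gaussian vectors}

The same argument gives the multidimensional form of Axiom 5, which is also deduced from \cite{CGTW} in \cite{KGKOV}.

\begin{Proposition}\label{prop:multi}
If $X,Y$ are jointly Gaussian vectors with invertible covariance matrices $\Sigma_X,\Sigma_Y$, then $\sqrt{s(X;Y)}$ is the spectral norm of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$.
\end{Proposition}

The proof is in Section~\ref{sec:multi}. Neither the example nor the proposition is needed for Theorem~\ref{thm:main}.

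\section{Proofs}\label{sec:proofs}

We use the following textbook facts about mutual information on general alphabets \cite{PW}.
\begin{itemize}
\item $I(U;V)\ge0$, with equality exactly when $U$ and $V$ are independent.
\item Chain rule: $I(U;V,W)=I(U;V)+I(U;W\mid V)$.
\item Data processing: $I(U;W)\le \min\{I(U;V),I(V;W)\}$ if $U-V-W$.
\item $I(U;V)=H(U)-H(U\mid V)$ if $U$ takes finitely many values.
\item $I(U;V)=-\frac12\log(1-r^2)$ for a Gaussian pair with correlation $r\in(-1,1)$.
\end{itemize}
Axiom 4 also uses the fact that a Borel bijection of $\mathbb R$ has a Borel inverse \cite[Section 15.A]{Kechris}.

A \emph{summary} of $X$ is a variable $U$ with $I(U;X)<\infty$ that is generated from $X$ using randomness independent of all other variables. By \eqref{eq:def}, or by data processing when $I(U;X)=0$, every summary satisfies
\begin{equation}\label{eq:use}
 I(U;Y)\le s(X;Y)\,I(U;X).
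\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{enumerate}
\item Since $X$ is not constant, some indicator $U=\mathbf 1\{X\in S\}$ is not constant. It has $0<I(U;X)=H(U)\le\log2$, so the supremum in \eqref{eq:def} is over a nonempty set.

\item Data processing gives $0\le I(U;Y)\le I(U;X)$.

\item If $X$ and $Y$ are independent, then $I(U;Y)\le I(X;Y)=0$ for every summary. If they are not, some indicator $U=\mathbf 1\{X\in S\}$ is not independent of $Y$. Then $s(X;Y)\ge I(U;Y)/\log 2>0$.

\item Let $f,g$ be Borel bijections. Their inverses are Borel, so $X$ and $f(X)$ have the same summaries. Data processing in both directions gives $I(U;f(X))=I(U;X)$ and $I(U;g(Y))=I(U;Y)$.

\item We begin with the three-term inequality.

\begin{Lemma}\label{lem:swap}
Let $A,B,C,D$ be independent random variables or vectors, with $B$ and $C$ identically distributed. Every summary $U$ of $X=A+B+C+D$ satisfies
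\[
 2I(U;A+B)\le I(U;A)+I(U;A+B+C).
\]
\end{Lemma}

\begin{proof}
Exchanging $B$ and $C$ does not change $X$, so $(U,A,B)$ and $(U,A,C)$ have the same law. Since $C$ is independent of $(A,B)$,
\[
 I(U;B\mid A)=I(U;C\mid A)=I(U,A;C)\le I(U,A,B;C)=I(U;C\mid A,B).
\]
By the chain rule this says
\[
 2I(U;A,B)\le I(U;A)+I(U;A,B,C),
\]
where each information is at most $I(U;X)<\infty$. Data processing gives $I(U;A+B)\le I(U;A,B)$. It also gives $I(U;A,B,C)\le I(U;A+B+C)$, because $U$ is generated from $A+B+C$ using $D$ and further randomness, both independent of $(A,B,C)$.
\end{proof}

By Axiom 4 for affine maps, the coefficient $s$ of a Gaussian pair depends only on $t=\rho^2$. Call it $\sigma(t)$. We know that $\sigma(0)=0$ and $\sigma\le1$, and we must show that $\sigma(t)=t$.

\emph{Upper bound.} Put $e(t)=\sigma(t)-t$ and $M=\sup_{[0,1]}e$. Then $e(0)=0$, $e(1)\le0$ and $0\le M\le1$. Given $0<t<1$, let $h=\min\{t,1-t\}$, and take $A,B,C,D$ to be independent centered Gaussians with variances
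\[
 t-h,\qquad h,\qquad h,\qquad 1-t-h.
\]
Their sum $X$ has variance $1$. A partial sum $T$ of variance $v>0$ has squared correlation $v$ with $X$, so $s(X;T)=\sigma(v)$. This also holds for $v=0$, when both sides vanish. Apply \eqref{eq:use} to the right side of Lemma~\ref{lem:swap}, divide by $I(U;X)$, and take the supremum over $U$. We get $2\sigma(t)\le\sigma(t-h)+\sigma(t+h)$. Hence
\[
 2e(t)\le e(t-h)+e(t+h)\le M,
\]
because at least one of $t\pm h$ is an endpoint of $[0,1]$. Thus $M\le M/2$. So $M=0$, that is, $\sigma(t)\le t$.

\emph{Lower bound.} Let $(X,Y)$ be a Gaussian pair with $X$ standard and $\rho^2=t$. Take $U=\sqrt\varepsilon\,X+\sqrt{1-\varepsilon}\,Z$, with $Z$ an independent standard Gaussian and $0<\varepsilon<1$. The squared correlations of $U$ with $X$ and $Y$ are $\varepsilon$ and $\varepsilon t$. Therefore
\[
 \sigma(t)\ge\frac{\log(1-\varepsilon t)}{\log(1-\varepsilon)}\longrightarrow t
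 \qquad(\varepsilon\to0).
\]

\item Let $E=\{X\in\Xr\}$ have probability $\alpha>0$, and let $n\ge2$. The law of $Y$ given $E$ has no atoms, so we can cut $\mathbb R$ into $n$ intervals of mass $1/n$ under this law. Let $q(y)\in\{1,\dots,n\}$ be the index of the interval containing $y$. Put $U=q(f(X))$ on $E$, and $U=0$ elsewhere.

This $U$ is a function of $X$ and takes each of the values $1,\dots,n$ with probability $\alpha/n$. Hence $I(U;X)=H(U)\ge\alpha\log n$. Also $U\in\{0,q(Y)\}$ almost surely, so $H(U\mid Y)\le\log2$. It follows that
\[
 s(X;Y)\ge\frac{H(U)-H(U\mid Y)}{H(U)}\ge1-\frac{\log2}{\alpha\log n}.
\]
Letting $n\to\infty$ gives $s(X;Y)=1$. \qed
\end{enumerate}

\begin{Remark}
For any Borel map $q$ into $\{1,\dots,n\}$, the construction in step 6 has $H(U)\ge\alpha H(q(Y)\mid E)$ and $H(U\mid Y)\le\log2$. So $s(X;Y)=1$ whenever the entropies $H(q(Y)\mid E)$ are unbounded. This is the condition $I(f(X);f(X)\mid E)=\infty$ on which the argument in \cite{KGKOV} relies.
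\end{Remark}

\subsection{The bound in Example~\ref{ex}}\label{sec:ex}

Lemma~\ref{lem:swap} with $A=0$ gives $2I(U;Y)\le I(U;B+C)\le I(U;X)$ for every summary $U$ of $X$. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}\label{sec:multi}

Steps 1--4 above apply to vectors without change. After affine bijections, we may assume that $X$ and $Y$ are standard Gaussian vectors. The norm in the statement is then $r=\|K\|\le1$, where $K=\mathbb E[YX^{\mathsf T}]$. If $r=0$, the vectors are independent and $s=0$. Assume $r>0$.

Let $Z$ be an independent copy of $X$, and put $X_t=\sqrt t\,X+\sqrt{1-t}\,Z$. The upper bound in step 5 applies to $\sigma(t)=s(X;X_t)$ once each variance $v$ is replaced by the covariance $v\,\mathrm{Id}$. Hence $s(X;X_t)\le t$. The pair $(X,Y)$ has the law of $(X,\,r^{-1}KX_{r^2}+N)$, where $N$ is an independent centered Gaussian with covariance $\mathrm{Id}-r^{-2}KK^{\mathsf T}\succeq0$. Data processing now gives $s(X;Y)\le r^2$.

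For the reverse inequality, choose unit vectors $a,b$ with $b^{\mathsf T}Ka=r$. A summary $U$ of $a^{\mathsf T}X$ is also a summary of $X$, with $I(U;X)=I(U;a^{\mathsf T}X)$ and $I(U;Y)\ge I(U;b^{\mathsf T}Y)$. So $s(X;Y)\ge s(a^{\mathsf T}X;b^{\mathsf T}Y)=r^2$. \qed

\end{document}
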